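# A Short Proof of Posterior Convergence in Gaussian Process Regression Under Possible Misspecifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Bhattacharya (2018) state that in Gaussian process regression with normal or double exponential errors, the posterior probability of a set decays exponentially at its excess Kullback–Leibler divergence rate, even if the model is misspecified. Their argument passes through seven conditions of Shalizi (2009). We give a direct proof that rests on three short lemmas and treats both error laws together. For random covariates we obtain the full theorem in every dimension, with an arbitrary prior on the error scale and for all sets of positive prior probability at once. For non-random covariates we obtain the same conclusion when the design has mesh $O(n^{-1/2})$, as regular designs in dimensions one and two do. A restriction is unavoidable here: in dimension three or more, every non-random design admits a counterexample to the stated theorem. We also show that the theorem does not extend to the general stochastic process priors considered in that paper.

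**Keywords:** *Borell's inequality; Gaussian process; Kullback–Leibler divergence rate; Metric entropy; Misspecification; Posterior convergence.*

## 1 Introduction

Gaussian processes are among the most widely used priors for an unknown regression function; see the books of Rasmussen and Williams (2006) and Ghosal and van der Vaart (2017). For correctly specified models, Choi and Schervish (2007) prove posterior consistency, and van der Vaart and van Zanten (2008a, 2011) obtain contraction rates. A recurring difficulty is to pass from the error at the observed covariates to the integrated error, because the prior is not supported on a bounded set of functions. Rosa (2025) handles this for Sobolev-type priors by matrix concentration.

General theories for misspecified models are developed by Kleijn and van der Vaart (2006), Shalizi (2009), Ramamoorthi et al. (2015) and Mildner (2026). Each has hypotheses that must be checked for the model at hand. For instance, Mildner (2026, Theorem 3.4 and Lemma 3.6) derives consistency from an assumed one-sided uniform bound on the likelihood over a sieve.

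Chatterjee and Bhattacharya (2018), henceforth CB, apply Shalizi's theory to Gaussian process regression. Their main result, Theorem 3 of CB, identifies the exact exponential rate of posterior probabilities. Theirs is the only argument for it that we know. It checks Shalizi's seven conditions separately for each error law, and it has a gap. Display (2.13) of CB bounds the supremum of the likelihood ratio over all parameters of large divergence. For distinct covariates this supremum is infinite, as one sees by interpolating the data and letting the scale tend to zero.

In this article we prove the result directly, using nothing from CB or Shalizi. Beyond elementary probability, we need only three textbook facts about Gaussian measures. For random covariates we prove more than CB state. For non-random covariates we add a condition on the design, because the statement is false without one.

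### 1.1 A briefing of the theorem and of the method

Let $\theta=(\eta,\sigma)\in\Theta$ consist of the regression function and the error scale, and let $\pi$ be the prior. The truth $\theta_0=(\eta_0,\sigma_0)$ need not lie in $\Theta$. For the responses $\mathbf Y_n$, given the covariates, put $R_n(\theta)=f_\theta(\mathbf Y_n)/f_{\theta_0}(\mathbf Y_n)$. Let $h(\theta)=\lim_n n^{-1}E[-\log R_n(\theta)]$ be the Kullback–Leibler (KL) divergence rate, and set
$$h(A)=\operatorname*{ess\,inf}_{\theta\in A}h(\theta),\qquad J(A)=h(A)-h(\Theta),$$
the essential infimum being taken under $\pi$. For $\pi(A)>0$, Theorem 3 of CB asserts that almost surely
$$\pi(A\mid\mathbf Y_n)\to0\quad\text{if }J(A)>0,\tag{1.1}$$
and, under a side condition on $A$, that
$$\frac1n\log\pi(A\mid\mathbf Y_n)\to-J(A).\tag{1.2}$$
We prove (1.2) with no side condition, which also gives (1.1).

The likelihood depends on $\eta$ only through one residual norm. We show that, outside a set of exponentially small prior probability, this norm is at least $1-\varepsilon$ times its population version. Because the bound is multiplicative, it controls the likelihood for all $\sigma$ at once.

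Several ingredients are borrowed. The lower bound by Fatou's lemma and the treatment of the sieve's complement go back to Schwartz (1965) and Barron et al. (1999), and Shalizi's argument has the same outline. The sieve is that of van der Vaart and van Zanten (2008a). The packing argument in Lemma 2.1 is the usual proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991; see also Kuelbs and Li, 1993). Lemma 2.3 uses level sets at geometric heights, with a separate net at each height, an idea from sampling discretization (Bourgain et al., 1989; Dai et al., 2020). We combine it with a maximal inequality over the sample size, and so need no condition on the covariate distribution.

Section 2 proves the theorem from three lemmas and then describes its limits for non-random covariates. Section 3 deals with general priors, and Section 4 concludes. The supplement proves the lemmas and verifies the counterexamples.

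## 2 The Gaussian process regression setup

The model is
$$y_i=\eta(x_i)+z_i,\quad i=1,\dots,n;\qquad \eta\sim GP(\mu,c);\qquad\sigma\sim\pi_\sigma .$$
The errors $z_i$ are independent, with density proportional to $\sigma^{-1}\exp\{-|z|^p/(p\sigma^p)\}$. The value $p=2$ gives normal errors and $p=1$ gives double exponential errors. Probabilities and expectations refer to $\theta_0$, so a generic error $z$ satisfies $E|z|^p=\sigma_0^p$. We write $\|\cdot\|$ for the sup-norm and $C$ for constants that may change from line to line.

### 2.1 Assumptions

We keep the labels of CB.

- **(A1)** The covariate space $\mathcal X$ is a compact subset of $\mathbb R^d$.
- **(A2)** The paths of the prior lie in $\mathcal C'(\mathcal X)$, the class of restrictions to $\mathcal X$ of functions continuously differentiable near $\mathcal X$.
- **(A3)** One of the following holds.
  - **(i)** The $x_i$ are iid from an arbitrary law $Q$ on $\mathcal X$, independently of the errors.
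  - **(ii)** The $x_i$ are non-random and may depend on $n$, and $Q$ is normalized Lebesgue measure, with support $\mathcal X$. For each $n$, the space $\mathcal X$ is partitioned into $n$ cells of $Q$-measure $1/n$, the $i$th containing $x_i$. The largest cell diameter $\ell_n$ tends to zero, and $\eta_0$ is continuous $Q$-almost everywhere.
- **(A5)** The function $\eta_0$ is bounded and measurable.

The parameter space is $\Theta=\mathcal C'(\mathcal X)\times(0,\infty)$, with its Borel $\sigma$-field.

#### 2.1.1 Discussion of the assumptions

Assumption (A4) of CB is a tail condition on $\pi_\sigma$, with a constant $\beta$ that also enters their side condition for (1.2). We do not need it. It holds for every $\beta$ when $\pi_\sigma$ has compact support in $(0,\infty)$.

Like CB, we use (A2) to make the paths Lipschitz. Under (A3)(i), "almost surely" refers to the covariates and the errors jointly. In (A3)(ii), CB ask for cells of equal volume and then treat design averages as convergent Riemann sums. We have written out the regularity that this presupposes.

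For non-random covariates, the main theorem requires one genuinely additional condition:

- **(M)** Under (A3)(ii), $\ell_n=O(n^{-1/2})$.

This holds for an interval cut into equal subintervals, and for a square cut into rectangles of bounded aspect ratio. It cannot hold when $d\ge3$, where Section 2.3 shows that the theorem fails.

### 2.2 Posterior convergence under normal and double exponential errors

Let $\psi(b)=(E|z+b|^p)^{1/p}$. Then $\psi$ is 1-Lipschitz by Minkowski's inequality, and $\psi(b)\ge\max(\sigma_0,|b|)$ by symmetry and convexity. Define three residual norms by
$$\hat r_n(\eta)^p=\frac1n\sum_{i=1}^n|y_i-\eta(x_i)|^p,\qquad r_n(\eta)^p=\int\psi(\eta_0-\eta)^p\,dQ_n,\qquad r(\eta)^p=\int\psi(\eta_0-\eta)^p\,dQ,$$
where $Q_n$ is the empirical law of the covariates. All three are 1-Lipschitz for $\|\cdot\|$, and $r_n,r\ge\sigma_0$. In this notation,
$$-\frac1n\log R_n(\theta)=\log\frac\sigma{\sigma_0}+\frac{\hat r_n(\eta)^p}{p\sigma^p}-\frac{\hat r_n(\eta_0)^p}{p\sigma_0^p}.\tag{2.1}$$

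Given the covariates, $\hat r_n^p$ has mean $r_n^p$. For each fixed $\eta$ we have $r_n(\eta)\to r(\eta)$, by the strong law or by convergence of Riemann sums. Hence
$$h(\theta)=\log\frac\sigma{\sigma_0}+\frac{r(\eta)^p}{p\sigma^p}-\frac1p\in[0,\infty).\tag{2.2}$$
This agrees with (2.6) and (2.7) of CB, since $\psi(b)^2=\sigma_0^2+b^2$ for $p=2$ and $\psi(b)=|b|+\sigma_0e^{-|b|/\sigma_0}$ for $p=1$.

Let $\mathbb H_1$ be the unit ball of the reproducing kernel Hilbert space $\mathbb H$ of the prior. For $M\ge1$ and $\delta>0$, put
$$\mathcal F_n=\mu+M\sqrt n\,\mathbb H_1,\qquad \mathcal G_n=\{(\eta,\sigma)\in\Theta:\|\eta-f\|\le\delta\text{ for some }f\in\mathcal F_n\}.$$
Let $N(t,\mathcal F)$ be the least number of closed sup-norm balls of radius $t$, with bounded measurable centres, that cover $\mathcal F$.

The next three lemmas concern the prior, the errors and the covariates, in that order. Assumptions (A1)–(A3) and (A5) are in force for the rest of Section 2.

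**Lemma 2.1.** *(a) There is $\alpha\in(0,2)$ such that $\log N(t,\mathbb H_1)\le Ct^{-\alpha}$ for $0<t\le1$. In particular, $\log N(t,\mathcal F_n)=o(n)$ for each $t>0$.*

*(b) For all large $n$, $\pi(\mathcal G_n^c)\le e^{-M^2n/3}$.*

**Lemma 2.2.** *Let $\mathcal E_n$ be non-random classes of bounded measurable functions with $\log N(t,\mathcal E_n)=o(n)$ for each $t>0$. Then, almost surely,*
$$\sup_{\eta\in\mathcal E_n}\left|\frac{\hat r_n(\eta)}{r_n(\eta)}-1\right|\to0.$$

**Lemma 2.3.** *Assume (M) if the covariates are non-random. Then, almost surely,*
$$\liminf_{n\to\infty}\ \inf_{\eta\in\mathcal F_n}\frac{r_n(\eta)}{r(\eta)}\ge1.$$

Apply Lemma 2.2 to single functions. Almost surely, $\hat r_n(\eta_0)\to\sigma_0$ and $\hat r_n\to r$ on a countable dense subset of $\mathcal C'(\mathcal X)$. The Lipschitz property extends this to every $\eta$. With (2.1) and (2.2), we obtain the equipartition property.

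**Theorem 1.** *Almost surely, $n^{-1}\log R_n(\theta)\to-h(\theta)$ for all $\theta\in\Theta$.*

Now let $Z_n(A)=\int_AR_n\,d\pi$, so that $\pi(A\mid\mathbf Y_n)=Z_n(A)/Z_n(\Theta)$. We show that almost surely, for every measurable $A$ with $\pi(A)>0$,
$$\frac1n\log Z_n(A)\to-h(A).\tag{2.3}$$

*Lower bound.* If $\kappa>h(A)$, then $A\cap\{h<\kappa\}$ has positive prior probability, and $e^{n\kappa}R_n\to\infty$ on this set by Theorem 1. Fatou's lemma gives $e^{n\kappa}Z_n(A)\to\infty$. Thus $\liminf n^{-1}\log Z_n(A)\ge-h(A)$.

*Upper bound.* Fix $M\ge1$ and $\varepsilon\in(0,1/2)$, and take $\delta=\varepsilon\sigma_0/8$. Since $ER_n(\theta)=1$, we have $EZ_n(\mathcal G_n^c)=\pi(\mathcal G_n^c)$. By Lemma 2.1(b), Markov's inequality and the Borel–Cantelli lemma, almost surely
$$Z_n(\mathcal G_n^c)\le e^{-M^2n/4}\quad\text{for large }n.\tag{2.4}$$

By the three lemmas, almost surely $\hat r_n\ge(1-\varepsilon/4)r$ on $\mathcal F_n$ for large $n$. On $\mathcal G_n$ we then have
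$$\hat r_n\ge(1-\varepsilon/4)r-2\delta\ge(1-\varepsilon/2)r,$$
and so $\hat r_n^p\ge(1-\varepsilon)r^p$. Substituting in (2.1) gives, uniformly on $\mathcal G_n$,
$$-\frac1n\log R_n(\theta)\ge(1-2\varepsilon)h(\theta)+2\varepsilon\left[\log\frac\sigma{\sigma_0}+\frac{r(\eta)^p}{2p\sigma^p}-\frac1p\right]-o(1).$$
The bracket equals $h(\eta,2^{1/p}\sigma)-p^{-1}\log2$, which is at least $-1$. Integrating over $A\cap\mathcal G_n$ and adding (2.4), we obtain
$$\limsup_{n\to\infty}\frac1n\log Z_n(A)\le\max\left\{-(1-2\varepsilon)h(A)+2\varepsilon,\ -M^2/4\right\}.$$
Let $\varepsilon\to0$ and $M\to\infty$ along sequences. None of the exceptional null sets depends on $A$, so (2.3) follows.

Applying (2.3) to $A$ and to $\Theta$ proves the main theorem.

**Theorem 2.** *Let the errors be normal or double exponential, and let $\pi_\sigma$ be any probability law on $(0,\infty)$. Assume (A1)–(A3) and (A5), and also (M) if the covariates are non-random. Then, almost surely, for every measurable $A$ with $\pi(A)>0$,*
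$$\lim_{n\to\infty}\frac1n\log\pi(A\mid\mathbf Y_n)=-J(A).$$
*In particular, $\pi(A\mid\mathbf Y_n)\to0$ whenever $h(A)>h(\Theta)$.*

### 2.3 Consequences of misspecification for non-random covariates

Without (M), even (1.1) can fail. A Gaussian prior can then fit the truth at the design points, at subexponential cost, while missing it between them.

**Theorem 3.** *Let $\mathcal X=[0,1]^d$ and let $Q$ be Lebesgue measure. Consider a non-random design for which there are $\rho_n\in(0,1]$ with*
$$\limsup_{n\to\infty}\sqrt n\,\rho_n=\infty,\qquad Q\Big\{x:\min_{i\le n}|x-x_i|\le2\rho_n\Big\}\le\frac12.\tag{2.5}$$
*For either error law, there are a Gaussian process prior satisfying (A2), a compactly supported $\pi_\sigma$, a constant $\eta_0$, and a set $A$ with $\pi(A)>0$ and $J(A)>0$, such that $\pi(A\mid\mathbf Y_n)\to1$ almost surely along a subsequence.*

If $d\ge3$, every design satisfies (2.5) with $\rho_n=n^{-1/d}/8$. If $d\le2$, the condition $\ell_n\to0$ does not exclude (2.5). To see this, cut $\mathcal X$ into blocks of side about $n^{-1/4}$ whose volumes are multiples of $1/n$, and cluster each block's points at its centre.

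A version of the theorem survives in every dimension if divergence is measured at the design points. Let $h_n$ be given by (2.2) with $r_n$ in place of $r$. The upper bound above, run with $r_n$ and $h_n$, does not use Lemma 2.3, and neither does the lower bound for $Z_n(\Theta)$. This proves the following.

**Theorem 4.** *Under (A1)–(A3) and (A5), without (M), almost surely for every $\kappa>0$,*
$$\limsup_{n\to\infty}\frac1n\log\pi\big(h_n\ge h(\Theta)+\kappa\mid\mathbf Y_n\big)\le-\kappa.$$

## 3 The general stochastic process setup

Theorem 10 of CB asserts (1.1) and (1.2) for error densities $\sigma^{-1}\phi(\cdot/\sigma)$ with finite mean and with $\log\phi$ Lipschitz. There, Gaussianity of the prior is replaced by the following condition.

- **(A6)** For some $\beta>2h(\Theta)$, the prior probability that $\|\eta\|$ or some $\|\partial_j\eta\|$ exceeds $\exp((\beta n)^{1/4})$ is $O(e^{-\beta n})$.

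That theorem also assumes, in (A10)(ii), that $E\log\phi((y-\eta(X))/\sigma)$ diverges as $\|\eta\|+\sigma\to\infty$. For fixed $\eta$, however, this expectation is $\log\phi(0)+O(1/\sigma)$. The hypotheses are therefore never met, and the theorem holds vacuously. Its conclusion fails in the principal case it was meant to cover.

**Theorem 5.** *Let the covariates be iid uniform on $[0,1]$ and the errors double exponential. There are a non-Gaussian prior satisfying (A2) and (A6), a compactly supported $\pi_\sigma$, a constant $\eta_0$, and a set $A$ with $\pi(A)>0$ and $J(A)>0$, such that $\pi(A\mid\mathbf Y_n)\to1$ almost surely.*

## 4 Conclusion

The exact exponential rate of posterior probabilities follows from a single multiplicative lower bound on the residual norm. This removes the need for Shalizi's conditions, for a tail assumption on the scale, and for separate treatments of the two error laws. The parts of Theorem 3 of CB that we do not recover concern non-random designs violating (M), and there the statement is false in general. CB also make separate claims about shrinking neighbourhoods and predictive distributions (their Theorems 5 and 7), which we have not addressed.

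---

# Supplementary Material

## S-1 Preliminaries on Gaussian measures and proof of Lemma 2.1

Let $\mathbb B$ be the closure of $\mathcal C'(\mathcal X)$ in the norm $\|f\|_L=\|f\|+\operatorname{Lip}(f)$. This Banach space is separable, since polynomials are dense in it, and point evaluations generate its Borel $\sigma$-field. Thus $\mu\in\mathbb B$, and the law $\gamma$ of $\eta-\mu$ is a centred Gaussian measure on $\mathbb B$.

We use three standard facts about such measures (Bogachev, 1998; van der Vaart and van Zanten, 2008b).

- **(G1)** The set $\mathbb H_1$ is compact in $\mathbb B$, and every neighbourhood of $0$ has positive measure.
- **(G2)** If $S=-S$ is Borel and $g\in\mathbb H$, then $\gamma(g+S)\ge e^{-\|g\|_{\mathbb H}^2/2}\gamma(S)$.
- **(G3)** If $S$ is closed and $\lambda\ge0$, then $\gamma(S+\lambda\mathbb H_1)\ge\Phi(\Phi^{-1}(\gamma(S))+\lambda)$, where $\Phi$ is the standard normal distribution function (Borell, 1975).

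*Proof of (a).* Choose $K$ so that $S=\{\|f\|_L\le K\}$ has measure at least $1/2$. If points $g_i\in\lambda\mathbb H_1$ are more than $2K$ apart in $\|\cdot\|_L$, the sets $g_i+S$ are disjoint. By (G2), there are at most $2e^{\lambda^2/2}$ such points. Hence that many translates of $2S$ cover $\lambda\mathbb H_1$.

A function in $2S$ is determined up to $O(s)$ by its values on an $s$-net of $\mathcal X$, rounded to multiples of $s$. For $0<s\le1$, this gives
$$\log N(s,2S)\le Cs^{-d}\log(2/s)\le Cs^{-d-1}.$$
Taking $\lambda^2=s^{-d-1}$, we find
$$\log N(s^{(d+3)/2},\mathbb H_1)=\log N(s,\lambda\mathbb H_1)\le Cs^{-d-1}.$$
This is the claim, with $\alpha=2(d+1)/(d+3)$. It follows that $\log N(t,\mathcal F_n)=O(n^{\alpha/2})$ for fixed $t$.

*Proof of (b).* Apply (G3) with $S=\{\|f\|\le\delta\}$, which has positive measure by (G1). It gives $\pi(\mathcal G_n^c)\le1-\Phi(M\sqrt n-C)$, which is at most $e^{-M^2n/3}$ for large $n$. ∎

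## S-2 Control of the errors and proof of Lemma 2.2

Put $\xi_b=|z+b|^p-\psi(b)^p$. We first check that for some $\lambda_0>0$,
$$Ee^{\lambda\xi_b}\le\exp\{C\lambda^2\psi(b)^p\}\qquad\text{for all }b\in\mathbb R,\ |\lambda|\le\lambda_0.\tag{S.1}$$
Every centred variable $\xi$ satisfies $Ee^{\lambda\xi}\le1+\lambda^2E[\xi^2e^{|\lambda\xi|}]$. For $p=1$ this proves (S.1), because $|\xi_b|\le|z|+\sigma_0$ and $\psi\ge\sigma_0$. For $p=2$ we have $\xi_b=(z^2-\sigma_0^2)+2bz$. Cauchy–Schwarz and the same bound for $z^2-\sigma_0^2$ give $Ee^{\lambda\xi_b}\le\exp(C\lambda^2+4\lambda^2\sigma_0^2b^2)$, and (S.1) follows again.

Fix $\varepsilon\in(0,1)$ and condition on the covariates. For any $\eta$, Chernoff's bound with $\lambda=\min\{\lambda_0,\varepsilon/(2C)\}$ yields
$$P\big(|\hat r_n(\eta)^p-r_n(\eta)^p|>\varepsilon r_n(\eta)^p\big)\le2e^{-(\lambda\varepsilon-C\lambda^2)nr_n(\eta)^p}\le2e^{-\lambda\varepsilon\sigma_0^pn/2}.$$

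Cover $\mathcal E_n$ by $e^{o(n)}$ balls of radius $\varepsilon\sigma_0$. By the union bound and the Borel–Cantelli lemma, almost surely $|\hat r_n-r_n|\le\varepsilon r_n$ at all the centres for large $n$. Both functionals are 1-Lipschitz and $r_n\ge\sigma_0$, so $|\hat r_n-r_n|\le4\varepsilon r_n$ throughout $\mathcal E_n$. ∎

## S-3 Control of the covariates and proof of Lemma 2.3

### S-3.1 Case 1: random covariates

*Rescaling.* Let $\mathcal U$ be the class of functions
$$u_{a,g}(x)=\big(E\,|a(z+\eta_0(x)-\mu(x))-g(x)|^p\big)^{1/p},\qquad 0\le a\le1,\quad g\in\mathbb H_1.$$
This class does not depend on $n$. With $a_n=1/(M\sqrt n)$, it contains $a_n\psi(\eta_0-\eta)$ for every $\eta\in\mathcal F_n$. Its members are bounded by some $t_0>0$. By Minkowski's inequality they are Lipschitz in $(a,g)$ for the sup-norm, so Lemma 2.1(a) gives $\log N(t,\mathcal U)\le Ct^{-\alpha}$ for $0<t\le t_0$.

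*Level sets.* Fix $q\in(0,1)$ and put $t_j=t_0q^j$ for $j\ge0$. Take a minimal cover of $\mathcal U$ by balls of radius $(t_j-t_{j+1})/2$. Let $\mathcal V_j$ consist of the sets $\{v>(t_j+t_{j+1})/2\}$, where $v$ runs over the centres. Then $\log|\mathcal V_j|\le Ct_j^{-\alpha}$, and for each $u\in\mathcal U$ some $V\in\mathcal V_j$ satisfies
$$\{u>t_j\}\subset V\subset\{u>t_{j+1}\}.$$
Define $D_{n,j}=\max_{V\in\mathcal V_j}n\,[qQ(V)-Q_n(V)]_+$. Then, for all $u\in\mathcal U$,
$$q\,Q(u>t_j)\le Q_n(u>t_{j+1})+\min(1,D_{n,j}/n).\tag{S.2}$$

*A bound uniform in $n$.* Let $\lambda=1-q$. For a fixed $V$, the process $\exp\{\lambda n[qQ(V)-Q_n(V)]\}$ is a product of iid positive factors, each with mean
$$e^{\lambda qQ(V)}\{1-(1-e^{-\lambda})Q(V)\}\le1.$$
The inequality holds because $1-e^{-\lambda}\ge\lambda(1-\lambda)=\lambda q$. Ville's maximal inequality for nonnegative supermartingales therefore gives $P(\sup_nD_{n,j}>s)\le|\mathcal V_j|e^{-\lambda s}$. Integrating over $s$,
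$$E\sup_nD_{n,j}\le\lambda^{-1}(1+\log|\mathcal V_j|)\le Ct_j^{-\alpha}.$$
Since $\alpha<2$, the series $\sum_jt_j^2\sup_nD_{n,j}$ has finite mean and so converges almost surely. For each fixed $j$, the strong law shows that $D_{n,j}=0$ for large $n$. By dominated convergence,
$$\Delta_n:=\sum_jt_j^2D_{n,j}\to0\quad\text{almost surely.}\tag{S.3}$$

*Summing over levels.* Let $w_j=t_j^p-t_{j+1}^p$. For $0\le s\le t_0$, telescoping gives
$$\sum_jw_j1\{s>t_j\}\ge q^ps^p,\qquad\sum_jw_j1\{s>t_{j+1}\}\le q^{-p}s^p.$$
Multiply (S.2) by $w_j$ and sum over $j$. Taking $u=a_n\psi(\eta_0-\eta)$ and dividing by $a_n^p$, we get, for all $\eta\in\mathcal F_n$,
$$q^{p+1}r(\eta)^p\le q^{-p}r_n(\eta)^p+a_n^{-p}\sum_jw_j\min(1,D_{n,j}/n).\tag{S.4}$$

Fix $\tau>0$. The levels with $t_j\le\tau a_n$ have total weight at most $(\tau a_n)^p$. At the other levels, $w_j\le t_j^p\le(\tau a_n)^{p-2}t_j^2$. Since $1/n=M^2a_n^2$, the last term of (S.4) is at most
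$$\tau^p+\tau^{p-2}M^2\Delta_n.$$
As $\tau$ is arbitrary, (S.3) shows that this term tends to zero. Because $r\ge\sigma_0$, we conclude that $\liminf_n\inf_{\mathcal F_n}(r_n/r)^p\ge q^{2p+1}$. Let $q\uparrow1$ along a sequence. ∎

### S-3.2 Case 2: non-random covariates

Let $T_n$ map each cell to its design point, so that $T_n$ carries $Q$ to $Q_n$. For $\eta=\mu+M\sqrt n\,g$, Minkowski's inequality gives
$$|r_n(\eta)-r(\eta)|\le\|(\eta_0-\mu)\circ T_n-(\eta_0-\mu)\|_{L^p(Q)}+M\sqrt n\,\ell_n\|g\|_L.\tag{S.5}$$
The first term tends to zero by bounded convergence. By (M), the second is at most $C\|g\|_L$.

Take any sequence $\eta_n=\mu+M\sqrt n\,g_n$ with $g_n\in\mathbb H_1$. By (G1), every subsequence has a further subsequence along which $g_n\to g$ in $\mathbb B$.

- If $g=0$, the right side of (S.5) tends to zero, while $r(\eta_n)\ge\sigma_0$.
- If $g\ne0$, the right side stays bounded, while $r(\eta_n)\ge\|\eta_n-\eta_0\|_{L^p(Q)}\to\infty$ because $Q$ has full support.

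In both cases $r_n(\eta_n)/r(\eta_n)\to1$. ∎

This completes the proof of Theorem 2.

## S-4 Verification of the counterexamples

In both examples a mixture of poor regression functions fits the data well. This mechanism is familiar from Diaconis and Freedman (1993), Barron et al. (1999), and Grünwald and Langford (2007).

Take $\eta_0\equiv20$ and $\sigma_0=1$. Let $\sigma$ be uniform on $\{1,20\}$, independently of $\eta$, and let $A=\{\sigma=1\}$. Both priors below satisfy $\int\eta\,dQ=0$, so $r_*=\operatorname{ess\,inf}r(\eta)\ge20$ by Jensen's inequality. By (2.2),
$$h(A)-h(A^c)=\frac{r_*^p(1-20^{-p})}p-\log20\ge\frac{20^p-1}p-\log20>0.$$
Thus $J(A)>0$. On the other hand, the posterior odds satisfy
$$\frac{\pi(A\mid\mathbf Y_n)}{\pi(A^c\mid\mathbf Y_n)}\ge20^n\int e^{-n\hat r_n(\eta)^p/p}\,d\pi(\eta).$$
Since $2^p/p=2<\log10$, the odds tend to infinity along any sequence of sample sizes for which
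$$\pi\{\eta:\hat r_n(\eta)\le2+o(1)\}\ge2^{-n}e^{-o(n)}.\tag{S.6}$$
In checking (S.6) we use that $\hat r_n(\eta_0)\to1$ almost surely.

### S-4.1 Proof of Theorem 3

Choose $n_1<n_2<\cdots$ with $\sqrt{n_k}\,\rho_{n_k}\ge k^3$. Mollify, at scale $\rho_{n_k}$, the indicator of the $\rho_{n_k}$-neighbourhood of the design of size $n_k$. This gives a smooth $\chi_k:\mathbb R^d\to[0,1]$ that equals $1$ at those design points. It satisfies $|\nabla\chi_k|\le C/\rho_{n_k}$, and $m_k=\int\chi_k\,dQ\le1/2$ by (2.5).

The function $v_k=(\chi_k-m_k)/(1-m_k)$ also equals $1$ at those points. It has integral zero and $\|v_k\|\le1$. With iid standard normal $\zeta_k$, put
$$\eta=\sum_{k\ge1}b_k\zeta_kv_k,\qquad b_k=\rho_{n_k}/k^2.$$
Almost surely the series and its gradient converge uniformly, because $\sum|\zeta_k|/k^2<\infty$. So $\eta$ is a Gaussian process satisfying (A2).

Consider the two independent events
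$$|b_k\zeta_k-20|\le\tfrac12,\qquad\sum_{j\ne k}b_j|\zeta_j|\le\tfrac12.$$
The first has probability $e^{-o(n_k)}$, since $b_k^{-2}\le n_k/k^2$. The second has probability at least that of $\{\sum_jb_j|\zeta_j|\le1/2\}$, which is positive. When both occur, $|\eta(x_i)-20|\le1$ for all $i\le n_k$, so $\hat r_{n_k}(\eta)\le\hat r_{n_k}(\eta_0)+1$. This proves (S.6) along $n_k$. ∎

If a strictly positive definite covariance is wanted, add $W-\int W\,dQ$ to $\eta$, where $W$ is an independent centred process with squared exponential covariance. Including the sup-norm of this term in the second event leaves the proof unchanged.

### S-4.2 Proof of Theorem 5

Let $\omega$ be a smooth, odd, 1-periodic function that vanishes near the integers. Choose it so that $|\omega|\le20$, with equality outside a subset of $[0,1]$ of measure $1/20$. Draw $K\ge1$ with $\pi(K=k)\propto e^{-k^5}$, draw independent fair signs $s_j$, and set
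$$\eta(x)=s_j\,\omega(2^Kx)\qquad\text{for }j2^{-K}\le x\le(j+1)2^{-K}.$$
Then $\eta$ is smooth, $\int\eta\,dQ=0$, $\|\eta\|\le20$ and $\|\eta'\|=2^K\|\omega'\|$. Hence $\pi(\|\eta'\|>e^t)=O(e^{-t^4})$, and (A6) holds for every $\beta$.

Let $k_n=\lceil4\log_2n\rceil$. The probability that two of $x_1,\dots,x_n$ share a dyadic interval of length $2^{-k_n}$ is at most $n^{-2}$. So almost surely no two do, for large $n$. For such $n$, with prior probability at least $2^{-n}\pi(K=k_n)=2^{-n}e^{-o(n)}$, we have $\eta(x_i)=|\omega(2^{k_n}x_i)|$ for all $i\le n$. In that case
$$\hat r_n(\eta)\le\hat r_n(\eta_0)+\frac1n\sum_{i=1}^n\big(20-|\omega(2^{k_n}x_i)|\big).$$
For each $n$, the summands are iid in $[0,20]$ with mean at most $1$. By Hoeffding's inequality and the Borel–Cantelli lemma, the right side is at most $2+o(1)$ almost surely. This proves (S.6). ∎
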